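# Information Carried by the Causal MMSE Estimate: A Tight Lower Bound Beyond Gauss-Markov Sources and a Counterexample with Gain Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the causal estimation of a continuous-time source observed through a vector white Gaussian channel with a bounded gain matrix, where the source is independent of the noise. For Gauss-Markov sources and open-loop gains, Tanaka, Zinage, Ugrinovskii and Skoglund showed that the mutual information between the source and its estimate is half the gain-weighted mean-square error. We examine how far this formula extends. By a lower bound that meets the data-processing upper bound, we prove it for every finite-energy source when the gain is open-loop or a causal function of the estimate. We also prove it for every bounded source when the gain is any causal function of the channel output. In these cases, the path of the conditional mean determines the entire posterior distribution. We then show that the two restrictions cannot be removed together. For a two-dimensional finite-energy source and an output-feedback gain, the estimate can carry arbitrarily little information while the formula predicts an arbitrarily large amount.

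**Index Terms.** Nonlinear filtering, Mutual information, Sufficient statistics, Gaussian channels, Feedback.

## I. Introduction

This paper asks whether a causal minimum mean-square error (MMSE) estimator discards information. A source $x$ passes through a Gaussian channel with gain $C_t$, and the receiver keeps only the conditional mean $\hat x_t$ of the current source value. Data processing and Duncan's theorem give

$$I(x;\hat x)\le \frac12\int_0^T\mathbb E|C_t(x_t-\hat x_t)|^2dt. \tag{1}$$

Our subject is the reverse inequality.

The question comes from the channel gain control problem of Tanaka, Zinage, Ugrinovskii and Skoglund [1], whose cost charges for the information in the *estimate*. Their analysis rests on equality in (1), which they prove for Gauss-Markov sources and open-loop gains [1, Theorem 1]. The constant-gain case appeared in [2]. Both proofs use the sufficiency of the Kalman-Bucy estimate, which holds because the filter equation can be solved for the relevant part of the observations. This argument is unavailable for general sources. The dynamics of $\hat x$ then involve the whole posterior, and $\hat x$ need not be a semimartingale.

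The classical information-estimation identities allow general sources, but they concern the channel output. They include those of Duncan [3], Kadota, Zakai and Ziv [4], Guo, Shamai and Verdú [5], and Weissman, Kim and Permuter [6]. Newton [7] relates the information in the output to the quadratic variation of the full posterior. For a single finite-dimensional observation, invertibility of the conditional mean follows from the identity of Hatsell and Nolte [8]; see Dytso, Poor and Shamai [9]. That argument can be iterated in discrete time, but continuous time offers no first step.

The closest continuous-time question is the innovations problem. The output decomposes as $dy=C\hat x\,dt+d\nu$, and one asks whether $\nu$ determines $y$. For signals independent of the noise, Clark [10] proved this in the bounded case, and Allinger and Mitter [11] under finite energy. Tsirelson's example [12] shows that feedback can destroy the property, and Üstünel [13] gives an entropic criterion. Here we keep the other summand. We know of no earlier sufficiency theorem for it that covers general sources.

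### A. Contribution of this paper

Throughout, the gain is bounded and the source has finite energy and is independent of the channel noise.

1. Equality holds in (1) if the gain is open-loop or a causal function of the estimate (Theorem 3(a)). No Gaussian, Markov or continuity assumption is needed. For open-loop gains and a nondegenerate channel input, the filter is causally invertible (Corollary 1).
2. If the source is bounded, equality holds for every gain that depends causally on the channel output (Theorem 3(b)).
3. For unbounded two-dimensional sources and output-feedback gains, the left side of (1) can be below $\epsilon$ while the right side exceeds $1/\epsilon$ (Theorem 4).
4. Zero delay matters. For each lag strictly between $0$ and $T$, the fixed-lag smoother loses information about some scalar Gaussian source (Proposition 3).

The lower bound comes from sending the estimate through a second, nearly noiseless channel. We compute the estimation error in that channel to first order and show that it can be so large only if the estimate is sufficiently informative about the source.

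### B. Notation

Logarithms are natural, $\mathcal H$ is entropy, and $D$ is relative entropy. We write $|\cdot|$ for the Euclidean or Frobenius norm and $|K|_*$ for the sum of the singular values of $K$. For processes on an interval $J$, put

$$\langle F,G\rangle=\int_J\mathbb E[F_t^\top G_t]\,dt,\qquad \|F\|^2=\int_J\mathbb E|F_t|^2dt.$$

*Finite energy* means $\|F\|<\infty$.

A path $F_{[0,t]}$ is regarded as an element of $L^2$, and $\mathcal F_t^F$ is the completed $\sigma$-algebra it generates. By Lebesgue differentiation, $F_t$ is $\mathcal F^F_t$-measurable for almost every $t$. Processes are identified up to $dt\otimes d\mathcal P$-null sets, and adapted processes are taken progressively measurable.

## II. Problem formulation

### A. System description

The source $x$ is any $\mathbb R^n$-valued finite-energy process on $[0,T]$, with law $p_x$. The channel output is

$$dy_t=C_tx_t\,dt+dv_t,\qquad y_0=0. \tag{2}$$

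A gain is *admissible* if $C_t\in\mathbb R^{n\times n}$ is a causal functional of $y$ and $C_t^\top C_t\preceq\gamma I$. It is *open-loop* if it does not depend on $y$.

To make (2) precise, let $\mathcal P_0$ be the law under which $x\sim p_x$ and $y$ is an independent standard Wiener process. Define $\mathcal P$ by $d\mathcal P/d\mathcal P_0=L_T$, where

$$L_t=\exp\Big(\int_0^t(C_sx_s)^\top dy_s-\frac12\int_0^t|C_sx_s|^2ds\Big). \tag{3}$$

Novikov's condition holds for each fixed source path. Hence, under $\mathcal P$, the source has law $p_x$ and $v$ is a Wiener process for the filtration $\sigma(x)\vee\mathcal F_t^y$. The two laws have the same null sets. We put

$$\hat x_t=\mathbb E[x_t|\mathcal F_t^y],\qquad e_t=x_t-\hat x_t,\qquad X_t=\mathbb E[e_te_t^\top|\mathcal F_t^y].$$

### B. Performance criteria

The cost in [1] is $\|e\|^2+2\alpha I(x;\hat x)$ with $\alpha>0$. When (1) is an equality, this cost takes the additive form

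$$\mathbb E\int_0^T\operatorname{Tr}\big(X_t+\alpha C_tX_tC_t^\top\big)dt,$$

which is what makes gain design an optimal control problem. For the channel output, it is known [3], [4] that

$$I(x;y_{[0,t]})=\frac12\int_0^t\mathbb E|C_se_s|^2ds<\infty. \tag{4}$$

### C. Problem setup

Let $\pi_t$ and $\bar\pi_t$ be the conditional laws of the source path given $\mathcal F^y_t$ and $\mathcal F^{\hat x}_t$, respectively. The information lost by the filter is

$$\Delta(t)=I(x;y_{[0,t]})-I(x;\hat x_{[0,t]})=\mathbb E\,D(\pi_t\|\bar\pi_t). \tag{5}$$

We ask when $\Delta$ vanishes, and how large it can be otherwise.

## III. Filtering identities

We recall two standard results in the forms used below.

**Theorem 1** ([3], [4], [14]). *On $J=[r,r']$, let $dq_t=h_tdt+dw_t$ with $q_r=0$. Here $w$ is a Wiener process for a filtration $(\mathcal F_t)$, and $h$ is adapted with finite energy. If $\mathsf m$ and $\mathsf a$ are $\mathcal F_r$-measurable random elements of Polish spaces, then*

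$$2I(\mathsf m;q\,|\,\mathsf a)=\int_J\mathbb E\big|\mathbb E[h_t|\mathsf m,\mathsf a,q_{[r,t]}]-\mathbb E[h_t|\mathsf a,q_{[r,t]}]\big|^2dt.$$

To obtain this conditional form, recall that the relative entropy of the law of $q$ from Wiener measure is half the energy of $\mathbb E[h_t|q_{[r,t]}]$ [14, Ch. 7]. Apply this fact given $(\mathsf m,\mathsf a)$ and given $\mathsf a$, and subtract.

**Theorem 2** (Fujisaki, Kallianpur and Kunita [15]). *The innovation $\nu_t=y_t-\int_0^tC_s\hat x_sds$ is an $(\mathcal F_t^y)$-Wiener process. If $g$ is a bounded $\sigma(x)\vee\mathcal F^y_r$-measurable vector, then for $t\ge r$,*

$$\mathbb E[g|\mathcal F_t^y]=\mathbb E[g|\mathcal F_r^y]+\int_r^t\mathbb E[g(C_se_s)^\top|\mathcal F_s^y]\,d\nu_s.$$

## IV. Lower bound on the mutual information

The following theorem is our main positive result.

**Theorem 3.** *Let the source have finite energy and the gain be admissible. Suppose that at least one of the following holds:*

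*(a) $C_t^\top C_t$ is adapted to $(\mathcal F_t^{\hat x})$, as is the case for every open-loop gain;*

*(b) $|x_t|\le\lambda$ for a constant $\lambda$.*

*Then, for every $t\in[0,T]$, we have $\pi_t=\bar\pi_t$ almost surely and*

$$I(x;\hat x_{[0,t]})=\frac12\int_0^t\mathbb E|C_s(x_s-\hat x_s)|^2ds.$$

**Corollary 1.** *Suppose the source has finite energy, the gain is admissible and open-loop, and $C_t\operatorname{Cov}(x_t)C_t^\top\succ0$ for almost every $t$. Then $\mathcal F_t^{\hat x}=\mathcal F_t^y$ for all $t$.*

### A. Relay channel analysis

Fix an interval $J=[r,r']\subset[0,T]$ and an $\mathcal F^y_r$-measurable side variable $\mathsf a$. Let $F$ be an $\mathbb R^d$-valued finite-energy process on $J$ that is a function of $(x,y)$. We relay it through the channel

$$dq_t=\kappa F_tdt+dw_t,\qquad q_r=0,$$

where $\kappa>0$ and the Wiener process $w$ is independent of $(x,y)$. The second receiver computes $\check F_t=\mathbb E[F_t|\mathsf a,q_{[r,t]}]$. For an event $B\in\sigma(x,y)$, define

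$$\rho_\kappa(F;B)=\kappa\,\mathbb E\Big[1_B\int_J|F_t-\check F_t|^2dt\Big].$$

Let $\overline\rho$ and $\underline\rho$ be its upper and lower limits as $\kappa\to\infty$. We omit $B$ when it is the sure event. Theorem 1 gives

$$\rho_\kappa(F)=\frac2\kappa I(F;q\,|\,\mathsf a). \tag{6}$$

Suppose the receiver is also told a finite-valued function $\mathsf b$ of $(x,y)$, and call the new estimate $\check F^{\mathsf b}$. Theorem 1 also gives

$$\kappa\|\check F^{\mathsf b}-\check F\|^2=\frac2\kappa I(\mathsf b;q\,|\,\mathsf a)\le\frac{2\mathcal H(\mathsf b)}\kappa. \tag{7}$$

Thus finite side information does not affect the limits.

The first lemma turns relay error into information about the source.

**Lemma 1.** *Let $f$ be a finite-energy process on $J$ that is a function of $(x,\mathsf a)$, and let $F_t=\mathbb E[f_t|\mathcal F_t^y]$. Then*

$$\overline\rho(F)^2\le2I(x;F\,|\,\mathsf a)\,\|f-F\|^2.$$

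*Proof.* Put $\varepsilon=\|F-\check F\|^2$ and $F^x_t=\mathbb E[F_t|x,\mathsf a,q_{[r,t]}]$. The variable $F_t-\check F_t$ is a function of $y_{[0,t]}$ and $w$, so it is orthogonal to $f_t-F_t$. Therefore

$$\varepsilon=\langle f-\check F,F-\check F\rangle,\qquad \|f-\check F\|^2=\|f-F\|^2+\varepsilon.$$

Since $f_t-\check F_t$ is a function of $(x,\mathsf a,q_{[r,t]})$, the first identity can be written as

$$\varepsilon=\langle f-\check F,F^x-\check F\rangle.$$

By Theorem 1 and data processing,

$$\kappa^2\|F^x-\check F\|^2=2I(x;q\,|\,\mathsf a)\le2I(x;F\,|\,\mathsf a).$$

The Cauchy-Schwarz inequality now yields

$$(\kappa\varepsilon)^2\le2I(x;F\,|\,\mathsf a)\big(\|f-F\|^2+\varepsilon\big).$$

The right side is bounded in $\kappa$, because $\varepsilon\le\|F\|^2$ and $I(x;F|\mathsf a)\le I(x;y)$. Hence $\varepsilon\to0$, and the claim follows. ∎

**Lemma 2.** *For finite-energy processes $F$ and $G$ on $J$ that are functions of $(x,y)$,*

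$$\overline\rho(F+G;B)^{2/3}\le\overline\rho(F;B)^{2/3}+\overline\rho(G)^{2/3}.$$

*The same holds with $\underline\rho$ in the first two terms.*

*Proof.* First let $B$ be the sure event. Take $c_1,c_2>0$ with $c_1^2+c_2^2=1$. Relay $F$ and $G$ with gains $\kappa/c_1$ and $\kappa/c_2$ and independent noises, obtaining $q^1$ and $q^2$. Then $q=c_1q^1+c_2q^2$ is a relay output for $F+G$ with gain $\kappa$, and

$$I(F+G;q|\mathsf a)\le I(F,G;q^1,q^2|\mathsf a)\le I(F;q^1|\mathsf a)+I(G;q^2|\mathsf a).$$

By (6),

$$\rho_\kappa(F+G)\le\rho_{\kappa/c_1}(F)/c_1+\rho_{\kappa/c_2}(G)/c_2.$$

Take limits, and use $\inf_{c_1,c_2}(u_1/c_1+u_2/c_2)=(u_1^{2/3}+u_2^{2/3})^{3/2}$.

This argument uses only the independence of the relay noise. It therefore also applies to the functional $\rho^B_\kappa$ computed under $\mathcal P(\cdot|B)$, when $\mathcal P(B)>0$. By (7) with $\mathsf b=1_B$,

$$\rho_\kappa(F;B)^{1/2}=\big(\mathcal P(B)\rho^B_\kappa(F)\big)^{1/2}+O(\kappa^{-1/2}).$$

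The general case follows, since $\rho_\kappa(G;B)\le\rho_\kappa(G)$. ∎

We can now evaluate the relay error. We reduce to Wiener processes with frozen coefficients, a strategy familiar from Dereich's work on coding diffusions [16]. Here $F$ may have no semimartingale decomposition, and Lemma 1 controls the irregular remainder.

**Proposition 1.** *In the setting of Lemma 1, let $K_t=\mathbb E[f_t(C_te_t)^\top|\mathcal F_t^y]$. For every $B\in\sigma(x,y)$,*

$$\lim_{\kappa\to\infty}\rho_\kappa(F;B)=\mathbb E\Big[1_B\int_J|K_t|_*dt\Big].$$

*Proof.* *Step 1: Elementary processes.* Take a finite partition $(t_j)$ of $J$. On $[t_j,t_{j+1})$, let $\tilde K_t=\tilde K_j$ be finite-valued and $\mathcal F_{t_j}^y$-measurable, and put $M_t=\tilde K_j(\nu_t-\nu_{t_j})$. We claim that

$$\lim_{\kappa\to\infty}\rho_\kappa(M;B)=\mathbb E\Big[1_B\int_J|\tilde K_t|_*dt\Big]. \tag{8}$$

By (7), we may reveal $\tilde K_j$ when computing the error on the $j$th interval. The increments of $(\nu,w)$ after $t_j$ are independent of $(\mathsf a,\tilde K_j,q_{[r,t_j]})$. So the estimate is then a Kalman-Bucy filter, which splits into scalar filters in an eigenbasis of $\tilde K_j\tilde K_j^\top$.

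Consider a singular value $\sigma>0$ of $\tilde K_j$, and measure time from $t_j$. The scalar error is centered Gaussian. Its covariance at times $t\le t'$ is

$$\frac\sigma\kappa\tanh(\kappa\sigma t)\,\frac{\cosh(\kappa\sigma t)}{\cosh(\kappa\sigma t')}\le\frac{2\sigma}\kappa e^{-\kappa\sigma(t'-t)}.$$

Hence $\kappa$ times the integrated squared error has mean tending to $\sigma(t_{j+1}-t_j)$ and variance $O(1/\kappa)$. It therefore converges in $L^1$. Summing over singular values and intervals proves (8).

*Step 2: Approximation.* Fix $\eta>0$. Choose a bounded step process $g$, a function of $(x,\mathsf a)$, with $\|f-g\|\le\eta$. The process $K^g_t=\mathbb E[g_t(C_te_t)^\top|\mathcal F_t^y]$ is adapted and has finite energy. So there is $\tilde K$ as in Step 1 with $\|K^g-\tilde K\|\le\eta$. Using $|uv^\top|_*=|u||v|$ and (4), we get

$$\mathbb E\int_J|K_t-\tilde K_t|_*dt\le\eta\sqrt{2I(x;y)}+\eta\sqrt{dT}. \tag{9}$$

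By Theorem 2, $F=M+R^1+R^2+R^3$, where

$$R^1_t=\mathbb E[f_t-g_t|\mathcal F_t^y],\qquad R^2_t=\int_r^t(K^g_s-\tilde K_s)\,d\nu_s,$$

and $R^3$ is a finite-energy step process on a deterministic partition. We bound the three remainders.

- Lemma 1 applied to $f-g$ gives $\overline\rho(R^1)\le\eta\sqrt{2I(x;y)}$.
- For $R^2$, use the suboptimal estimate $dZ=\eta(dq-\kappa Z\,dt)$ with $Z_r=0$. Its error $\varepsilon=R^2-Z$ satisfies
 $$d\varepsilon=(K^g-\tilde K)\,d\nu-\kappa\eta\,\varepsilon\,dt-\eta\,dw.$$
 Itô's formula gives $2\kappa\eta\|\varepsilon\|^2\le\eta^2(1+dT)$. Hence $\overline\rho(R^2)\le\eta(1+dT)/2$.
- The process $R^3$ is a square-integrable vector in a fixed finite-dimensional space. The Gaussian capacity bound makes the mutual information in (6) $O(\log\kappa)$, so $\overline\rho(R^3)=0$.

Lemma 2 gives $\overline\rho(F-M)=O(\eta)$. Apply Lemma 2 again to $F=M+(F-M)$ for the upper limit, and to $M=F+(M-F)$ for the lower limit. Then use (8) and (9) and let $\eta\to0$. ∎

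### B. Proof of Theorem 3(a)

We prove a bound that holds for every admissible gain. It controls the loss by how well the gain can be inferred from the estimate.

**Proposition 2.** *Let $\tilde C$ be an $(\mathcal F^y_t)$-adapted $n\times n$ process with $\tilde C^\top\tilde C=C^\top C$. Let $H$ be a bounded $(\mathcal F_t^{\hat x})$-adapted $n\times n$ process. Then*

$$\Delta(t)\le\frac12\int_0^t\mathbb E|(\tilde C_s-H_s)e_s|^2ds. \tag{10}$$

*Proof.* First suppose that, on each interval $J=[r,r']$ of a partition of $[0,t]$, the matrix $H$ is constant in time and $\mathcal F_r^{\hat x}$-measurable. On such an interval, take $\mathsf a=\hat x_{[0,r]}$ and $f=Hx$. Then $F=H\hat x$ and $K=HXC^\top$.

The matrices $HXC^\top$ and $HX\tilde C^\top$ have the same singular values, so $|K|_*\ge\operatorname{Tr}(HX\tilde C^\top)$. Proposition 1, Lemma 1 and the arithmetic-geometric mean inequality give

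$$2\langle He,\tilde Ce\rangle\le2\overline\rho(F)\le2I(x;\hat x_J\,|\,\hat x_{[0,r]})+\|He\|^2.$$

Completing the square,

$$2I(x;\hat x_J\,|\,\hat x_{[0,r]})\ge\|Ce\|^2-\|(\tilde C-H)e\|^2.$$

Summing over the partition, the chain rule and (4) yield (10).

A general $H$ is a limit in measure of uniformly bounded adapted step processes. Dominated convergence completes the proof. ∎

Under hypothesis (a), choose $H=\tilde C=(C^\top C)^{1/2}$. Then $\Delta(t)=0$, and Theorem 3(a) follows from (4) and (5). ∎

### C. Proof of Theorem 3(b)

*1) The estimate determines $XC^\top CX$.* Fix $t$ and $h\in\mathbb R^n$. Apply Proposition 1 on $[0,t]$, with no side variable and $f=h^\top x$. Put

$$\Psi_\kappa=\kappa\,\mathbb E\Big[\int_0^t|F_s-\check F_s|^2ds\,\Big|\,x,y\Big],\qquad A_t=\int_0^t|C_sX_sh|\,ds.$$

Since $F=h^\top\hat x$, the variable $\Psi_\kappa$ is $\mathcal F_t^{\hat x}$-measurable.

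Proposition 1 says that $\mathbb E[\phi\Psi_\kappa]\to\mathbb E[\phi A_t]$ for every indicator $\phi$. As $\mathbb E\Psi_\kappa$ stays bounded, uniform approximation extends this to every bounded $\phi$. Take $\phi=1_B-\mathcal P(B|\mathcal F_t^{\hat x})$, for which $\mathbb E[\phi\Psi_\kappa]=0$. Then $\mathbb E[\phi A_t]=0$ for all $B$, which means $A_t=\mathbb E[A_t|\mathcal F_t^{\hat x}]$.

Differentiating from the left in $t$ and polarizing in $h$ shows that

$$\Sigma_t=(X_tC_t^\top C_tX_t)^{1/2}$$

is $(\mathcal F_t^{\hat x})$-adapted.

Choose a measurable polar decomposition $C_tX_t=O_t\Sigma_t$ with $O_t$ orthogonal. Set

$$\tilde C_t=O_t^\top C_t,\qquad H_t=\mathbb E[\tilde C_t|\mathcal F_t^{\hat x}].$$

Then $\tilde C_tX_t=\Sigma_t$, and Proposition 2 applies to this pair.

*2) Comparison of two copies.* We use conditionally independent copies, as in the method of Yamada and Watanabe [17]. Fix $t$ outside a null set and suppress it from the notation. Let primes refer to a copy of $y_{[0,t]}$ that is conditionally independent of it given $\hat x_{[0,t]}$.

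The copies share $\hat x$ and $\Sigma$, so $\tilde CX=\tilde C'X'$. With $G=\tilde C-\tilde C'$, it follows that

$$G(X+X')=(\tilde C+\tilde C')(X'-X).$$

Write $\xi=x_t-\hat x_t$, regarded as a function of the source path. Then

$$Q:=\operatorname{Tr}[G(X+X')G^\top]=\int\big((\tilde C+\tilde C')\xi\big)^\top G\xi\;d(\pi'-\pi).$$

Let $d_{\rm H}^2(\pi,\pi')=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$. Since $|(\tilde C+\tilde C')\xi|\le4\lambda\sqrt\gamma$, the Cauchy-Schwarz inequality gives

$$Q\le4\lambda\sqrt\gamma\,\sqrt{2Q}\;d_{\rm H}(\pi,\pi'),\qquad\text{so}\qquad Q\le32\gamma\lambda^2d_{\rm H}^2(\pi,\pi').$$

The triangle inequality through $\bar\pi$, the bound $d_{\rm H}^2\le D$, and (5) give $\mathbb E\,d_{\rm H}^2(\pi,\pi')\le4\Delta(t)$. Also $H=\mathbb E[\tilde C'|y_{[0,t]}]$. By Jensen's inequality and symmetry,

$$\mathbb E|(\tilde C-H)e|^2\le\mathbb E\operatorname{Tr}(GXG^\top)=\tfrac12\mathbb EQ\le64\gamma\lambda^2\Delta(t).$$

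Substituting into (10),

$$\Delta(t)\le32\gamma\lambda^2\int_0^t\Delta(s)\,ds.$$

The function $\Delta$ is a difference of bounded monotone functions, so Gronwall's inequality gives $\Delta\equiv0$. ∎

### D. Proof of Corollary 1

Let $V$ be the set of $h\in L^2([0,t];\mathbb R^n)$ for which $\int_0^th^\top dy$ is $\mathcal F_t^{\hat x}$-measurable. By the Itô isometry under $\mathcal P_0$, it is a closed subspace.

For $s\le t$, Theorem 3 shows that $d\pi_s/dp_x$ has a version that is jointly measurable in the source path and $\hat x_{[0,s]}$. This density is proportional to $L_s$ in (3). Comparing its values at two source paths shows that

$$1_{[0,s]}\,C(\xi-\xi')\in V$$

for $p_x\otimes p_x$-almost every $(\xi,\xi')$ and all rational $s\le t$.

If $h\perp V$, then $h_s^\top C_s(\xi_s-\xi'_s)=0$ for almost every $(s,\xi,\xi')$. Squaring and averaging gives $h_s^\top C_s\operatorname{Cov}(x_s)C_s^\top h_s=0$, so $h=0$. Thus $V$ is the whole space, and $y_{[0,t]}$ is $\mathcal F_t^{\hat x}$-measurable. ∎

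## V. Counterexamples

We next show that without hypotheses (a) and (b), no approximate form of Theorem 3 survives.

**Theorem 4.** *For any $T,\gamma,\epsilon>0$, there are a finite-energy source in $\mathbb R^2$ and an admissible gain such that*

$$I(x;\hat x)\le\epsilon,\qquad \frac12\int_0^T\mathbb E|C_t(x_t-\hat x_t)|^2dt\ge\frac1\epsilon.$$

**Remark 1.** The model below is symmetric under a reflection of the plane. The gain holds the estimate on the mirror line, so the estimate cannot distinguish a source path from its reflection. The channel output can. To achieve both, the gain needs a posterior that is already asymmetric. Each stage inherits this asymmetry from the preceding stage, and there is no first stage. The use of stages accumulating at time zero is due to Tsirelson [12].

### A. Proof of Theorem 4

We first take $T=1$ and $\gamma=5$.

*1) Source.* Let $m$ be a large integer. Set $a_1=1$ and $a_k=mk^2$ for $k\ge2$. Set $p_k=e^{-k^5}/m$ for $k\ge1$ and $p_0=1-\sum_{k\ge1}p_k$. For $k\ge1$, define

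$$\eta_k=\frac{e^{-a_{k+1}^2/2}}{2a_{k+1}},\qquad b_k=\frac{4p_{k-1}a_k}{p_k\eta_k}\ge a_k.$$

Let $\theta$ have law $(p_k)_{k\ge0}$, and let $\beta,\sigma$ be uniform signs, all three independent. Put $\mathbf e_+=(1,0)^\top$ and $\mathbf e_-=(0,1)^\top$. On $J_k=(2^{-k},2^{-k+1}]$, $k\ge1$, define

$$x_t=2^{k/2}\begin{cases}a_k\beta(\mathbf e_++\mathbf e_-),&\theta=k-1,\\ b_k\sigma\,\mathbf e_\beta,&\theta=k,\\0,&\text{otherwise.}\end{cases}$$

The energy is $\sum_k(2p_{k-1}a_k^2+p_kb_k^2)$. It is finite because, for fixed $m$,

$$p_kb_k^2=64a_k^2a_{k+1}^2e^{a_{k+1}^2}\,p_{k-1}^2/p_k=e^{-k^5+O(k^4)}.$$

*2) Gain.* The first row of $C_t$ will be $(c_+,c_-)$ and the second row zero. We write $y$ for the first output, as the second is pure noise. In stage $k$, use the rescaled output

$$W_u=2^{k/2}\big(y_{2^{-k}(1+u)}-y_{2^{-k}}\big),\qquad 0\le u\le1,$$

and put $N_k=W_1$. Abbreviate $a=a_k$, $b=b_k$, $\eta=\eta_k$, and let

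$$\Lambda_\pm=\exp\big(\pm a_{k+1}N_{k+1}-a_{k+1}^2/2\big).$$

Starting from $M_\pm=\Lambda_\pm$, $M_0=1$ and $S_\pm=S_0=0$, solve

$$\begin{aligned}dM_\pm&=bc_\pm S_\pm\,dW,& dS_\pm&=bc_\pm M_\pm\,dW,\\ dM_0&=aS_0\,dW,& dS_0&=aM_0\,dW,\end{aligned} \tag{11}$$

with

$$c_\pm=\frac{M_\mp+\eta(a/b)M_0}{M_\mp-M_\pm}. \tag{12}$$

We say that the stage *fails* at the first $u\in[0,1]$, if any, at which

$$\min(M_+,M_-)+\eta M_0\ge\tfrac12\max(M_+,M_-).$$

Before failure, (12) gives

$$c_++c_-=1,\qquad c_+M_++c_-M_-=-\eta(a/b)M_0.$$

The gain belonging to the larger of $M_\pm$ lies in $[-1,0]$, so $c_+^2+c_-^2\le5$. For $i\in\{+,-,0\}$, both $M_i+S_i$ and $M_i-S_i$ are positive stochastic exponentials with bounded integrands. In particular $|S_i|<M_i$. The coefficients are smooth before failure, so (11) has a unique strong solution up to that time. Along it,

$$S_++S_-+\eta S_0=0. \tag{13}$$

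Each stage is defined from $(N_{k+1},W)$ alone, so no infinite recursion is involved. Let $t^*$ be the infimum of the failure times of all stages on the original clock, with $t^*=\infty$ if none fails. We use the gain (12) for $t<t^*$ and zero afterwards. This gain is admissible.

*3) Failures are rare.* Work under $\mathcal P_0$ and condition on $N_{k+1}$. By symmetry, suppose $N_{k+1}>0$. The process $Z=(M_-+\eta M_0)/\Lambda_+$, stopped at failure, is a nonnegative martingale. Its initial value $\zeta$ satisfies

$$\zeta\le e^{-2a_{k+1}|N_{k+1}|}+\frac1{2a_{k+1}}.$$

We claim that the stage fails with conditional probability at most $5\zeta$. We may assume $\zeta<1/4$. By continuity, $M_+>M_-$ until failure.

Put $\tau_u=b^2\int_0^uc_+^2$. From (11),

$$M_+^2-S_+^2=\Lambda_+^2e^{-\tau}.$$

From (13), $|S_+|\le\Lambda_+Z$. Let $u^*$ be the earliest of the failure time, the time at which $Z$ reaches $1/4$, and $1$. If the stage fails, then either $Z_{u^*}=1/4$, or $M_+\le\Lambda_+/2$ at $u^*$. In the second case $e^{-\tau_{u^*}}\le1/4$.

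The first event has probability at most $4\zeta$. For the second, the Itô isometry gives

$$\mathbb E_0[1-e^{-\tau_{u^*}}]\le\Lambda_+^{-2}\,\mathbb E_0\int_0^{u^*}M_+^2\,d\tau=\Lambda_+^{-2}\,\mathbb E_0S_+(u^*)^2\le\mathbb E_0Z_{u^*}^2\le\frac\zeta4.$$

So the second event has probability at most $\zeta/3$, which proves the claim.

Averaging over the standard normal variable $N_{k+1}$ gives $\mathbb E_0\zeta\le1/a_{k+1}$. Therefore

$$\sum_{k\ge1}\mathcal P_0(\text{stage }k\text{ fails})\le\sum_{k\ge1}\frac5{m(k+1)^2}\le\frac5m. \tag{14}$$

Almost surely only finitely many stages fail, and hence $t^*>0$.

*4) The estimate stays on a line.* Let $t\in J_k$ with $t\le t^*$. Since $c_++c_-=1$ throughout the past, the likelihood (3) equals $M_0+\beta S_0$ on $\{\theta=k-1\}$. On $\{\theta=k\}$ it equals $\Lambda_\beta$ at the start of $J_k$, and hence $M_\beta+\sigma S_\beta$ at time $t$.

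By Bayes' formula, the sum of the two coordinates of $\hat x_t$ is proportional to

$$2p_{k-1}aS_0+\frac{p_kb}2(S_++S_-)=\frac{p_kb}2\,(\eta S_0+S_++S_-).$$

This is zero by (13).

After $t^*$ the posterior is frozen, so the sum remains zero for the rest of that stage. In each later stage $j$, neither the sign $\beta$ on $\{\theta=j-1\}$ nor the sign $\sigma$ on $\{\theta=j\}$ has been observed. Thus $\hat x_t=0$ there.

It follows that $\hat x$ is always fixed by the reflection

$$\mathsf R(x_+,x_-)=(-x_-,-x_+).$$

*5) The estimate carries little information.* Applying $\mathsf R$ to the source replaces $(\theta,\beta,\sigma)$ by $(\theta,-\beta,-\sigma)$, so it preserves $p_x$.

By uniqueness in (11), replacing $y$ by $-y$ sends $(M_\pm,S_\pm,M_0,S_0)$ to $(M_\mp,-S_\mp,M_0,-S_0)$. It exchanges $c_+$ and $c_-$ and leaves $t^*$ unchanged. Hence the density (3) is invariant under $(x,y)\mapsto(\mathsf Rx,-y)$, and so is $\mathcal P$. Consequently

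$$\hat x(-y)=\mathsf R\hat x(y)=\hat x(y),$$

and $(\mathsf Rx,\hat x)$ has the same law as $(x,\hat x)$.

Given the unordered pair $\{x,\mathsf Rx\}$, the source is therefore independent of $\hat x$. This pair is determined by $\theta$ together with, when $\theta\ge1$, the product $\beta\sigma$. Thus

$$I(x;\hat x)\le\mathcal H(\theta)+(1-p_0)\log2\longrightarrow0\qquad(m\to\infty). \tag{15}$$

*6) The output carries a fixed amount.* The sign $\beta$ is a function of $x$. Restricting to $\theta=0$ and no failure,

$$\mathcal P(\beta N_1>0)\ge p_0\,\mathbb E_0\big[1_{\{t^*=\infty\}}1_{\{\beta N_1>0\}}e^{\beta N_1-1/2}\big].$$

By (14), the right side tends to $\Phi(1)>0.84$ as $m\to\infty$, where $\Phi$ is the standard normal distribution function. For large $m$, the output therefore determines $\beta$ with error probability below $1/5$. Fano's inequality gives $I(x;y)>1/6$.

*7) Repetition and scaling.* Run $\lceil6/\epsilon\rceil$ independent copies in consecutive time slots. Both mutual informations add over the copies. So $I(x;y)\ge1/\epsilon$, while (15) gives $I(x;\hat x)\le\epsilon$ for large $m$.

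Brownian scaling changes the horizon to $T$. Multiplying the gain by $\sqrt{\gamma/5}$ and dividing the source by the same factor meets the gain constraint. Neither operation changes the mutual informations. Equation (4) completes the proof. ∎

### B. Delayed estimates

Allowing a delay can only reduce the mean-square error. Nevertheless, it can make the estimate less informative.

**Proposition 3.** *For every $\delta\in(0,T)$, there is a scalar finite-energy Gaussian source such that, with $C\equiv1$, the smoother $\tilde x_t=\mathbb E[x_t|\mathcal F^y_{\min(t+\delta,T)}]$ satisfies*

$$I(x;\tilde x)<I(x;\hat x).$$

*Proof.* Choose $s$ with $\delta<s<\min(2\delta,T)$. Let $J_1,J_2,J_3$ be intervals of a small length $\ell$ starting at $0$, $s/2$ and $s$. With independent standard normal variables $g_i$, put

$$\xi_1=g_1,\qquad\xi_2=\xi_1+g_2,\qquad\xi_3=7\xi_2-\xi_1+g_3.$$

Let $x_t=\xi_i/\sqrt\ell$ on $J_i$, and $x_t=0$ elsewhere. The normalized output increments over these intervals form a sufficient statistic $Y=\xi+N$, where $N$ is an independent standard normal vector.

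For small $\ell$, the smoother has seen exactly $(Y_1,Y_2)$ when $t\in J_1$, and all of $Y$ when $t\in J_2\cup J_3$. Its path is therefore equivalent to the three variables

$$\mathbb E[\xi_1|Y_1,Y_2]=\frac{2Y_1+Y_2}5,\qquad\mathbb E[\xi_2|Y],\qquad\mathbb E[\xi_3|Y].$$

We have $\mathbb E[\xi|Y]=(I+\operatorname{Cov}(\xi)^{-1})^{-1}Y$, and the first column of $I+\operatorname{Cov}(\xi)^{-1}$ is $h=(4,-8,1)^\top$. Moving $Y$ along $h$ leaves all three variables unchanged but changes $\mathbb E[\xi_1|Y]$.

Since $Y$ is a nondegenerate Gaussian vector, $\mathbb E[\xi_1|Y]$ is not a function of $\tilde x$. Hence $I(x;\tilde x)<I(x;y)$, and $I(x;y)=I(x;\hat x)$ by Theorem 3(a). ∎

## VI. Future work

The mutual information formula of [1] extends to all finite-energy sources under open-loop or estimate-feedback gains, and to bounded sources under output feedback. Theorem 4 rules out the common generalization of these two statements. Several questions remain open.

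1. Our counterexample is two-dimensional. We do not know whether output feedback can cause a loss for a scalar finite-energy source.
2. The weakest tail condition that can replace boundedness in Theorem 3(b) is unknown.
3. Proposition 3 does not determine the smallest fraction of the information that a fixed-lag smoother can retain.
4. Controlled sources depend on the channel noise and are not covered here. A corresponding result would presumably involve directed information [6].

## References

[1] T. Tanaka, V. Zinage, V. Ugrinovskii, and M. Skoglund, "Continuous-time channel gain control for minimum-information Kalman-Bucy filtering," *IEEE Trans. Autom. Control*, pp. 7255–7262, 2024. Theorem numbers refer to arXiv:2202.02880.

[2] T. Tanaka, M. Skoglund, and V. Ugrinovskii, "Optimal sensor design and zero-delay source coding for continuous-time vector Gauss-Markov processes," arXiv:1709.03026, 2017.

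[3] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, pp. 215–220, 1970.

[4] T. Kadota, M. Zakai, and J. Ziv, "Mutual information of the white Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 17, pp. 368–371, 1971.

[5] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1261–1282, 2005.

[6] T. Weissman, Y.-H. Kim, and H. H. Permuter, "Directed information, causal estimation, and communication in continuous time," *IEEE Trans. Inf. Theory*, vol. 59, pp. 1271–1287, 2013.

[7] N. J. Newton, "Information geometric nonlinear filtering," arXiv:1502.04638, 2015.

[8] C. Hatsell and L. Nolte, "Some geometric properties of the likelihood ratio," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[9] A. Dytso, H. V. Poor, and S. Shamai, "A general derivative identity for the conditional mean estimator in Gaussian noise and some applications," arXiv:2104.01883, 2021.

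[10] J. M. C. Clark, "Conditions for the one-to-one correspondence between an observation process and its innovation," Tech. Rep., Imperial College, London, 1969.

[11] D. F. Allinger and S. K. Mitter, "New results on the innovations problem for non-linear filtering," *Stochastics*, vol. 4, pp. 339–348, 1981.

[12] B. S. Tsirelson, "An example of a stochastic differential equation having no strong solution," *Theory Probab. Appl.*, vol. 20, 1975.

[13] A. S. Üstünel, "Entropic solution of the innovation conjecture of T. Kailath," *Kyoto J. Math.*, vol. 55, pp. 555–566, 2015.

[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes*, vols. I and II, 2nd ed. Springer, 2001.

[15] M. Fujisaki, G. Kallianpur, and H. Kunita, "Stochastic differential equations for the non linear filtering problem," *Osaka J. Math.*, vol. 9, pp. 19–40, 1972.

[16] S. Dereich, "The quantization complexity of diffusion processes," arXiv:math/0411597, 2004.

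[17] T. Yamada and S. Watanabe, "On the uniqueness of solutions of stochastic differential equations," *J. Math. Kyoto Univ.*, vol. 11, pp. 155–167, 1971.
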